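# United by Chance: Random Single-Agent Deliberation from Singletons in Arbitrary Proposal Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deliberative coalition formation, agents gather around proposals that they prefer to the status quo. In the worst case, moves by single agents fail to find a popular proposal even on a line. We study what happens when all $n$ agents start alone and each single-agent move is drawn uniformly from those available. Suppose that $k$ agents start with proposals that have at least $m$ approvers each. We show that, in every proposal space, a coalition of size at least $m-\varepsilon n$ forms with probability at least $1-\varepsilon$ once $k$ reaches a threshold that depends only on $\varepsilon$. The least such threshold is $\exp(\Theta(\log^2(1/\varepsilon)))$. When $m\ge n/2$, it is polynomial in $1/\varepsilon$. We also give populations on which this process succeeds with probability tending to one, while a random process of largest two-party compromises fails with probability bounded away from zero.

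## 1 Introduction

Before a community can vote for a change, it has to find one that many of its members accept. On an online platform there may be as many drafts as participants, and nobody can read them all. A participant can still look at one draft, decide whether it improves on the status quo, and see how many people back it. It is natural to ask how much a community can achieve with such steps alone.

Elkind, Grossi, Shapiro and Talmon (2021) give a model for this question. Agents form coalitions around proposals that they approve, and move whenever they can be part of a larger coalition. A deliberation succeeds if it assembles all approvers of a most-approved proposal. The known results form a hierarchy. Single-agent transitions can fail on the line. Compromises between two coalitions succeed in Euclidean spaces. In hypercubes, a compromise may have to involve exponentially many coalitions (Elkind, Ghosh and Goldberg, 2022). These results suggest that complicated spaces call for elaborate negotiation.

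However, they let an adversary choose both the initial coalitions and the order of moves. Elkind et al. (2021) propose a stochastic version of their model as a direction for future work. We analyze the simplest such version: everybody starts alone, and each step is a uniformly random single-agent transition.

**Paper contribution.** We say that an agent *sponsors* the proposal with which she starts. We prove the following.

1. *A guarantee for every space* (Theorem 1). Let $0<\delta\le\alpha\le 1/2$, and suppose that $k$ agents sponsor proposals with at least $m\ge\alpha n$ approvers each. Then a coalition of size at least $(1-\delta)m$ forms with probability at least
$$1-\exp\big(-k\,\delta^{\kappa\log(1/\alpha)}\big)-n^{-1/2},$$
where $\kappa$ is an absolute constant. The other $n-k$ agents may sponsor any proposals they approve. On the same event, after $O(\delta^{-2}n\log n)$ transitions every largest coalition supports a proposal with at least $(1-\delta)m$ approvers.

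2. *Matching lower bounds* (Section 5). For additive error $\varepsilon n$ and failure probability $\varepsilon$, the number of sponsors needed in the worst case is $\exp(\Theta(\log^2(1/\varepsilon)))$. For proposals with majority support it is $\varepsilon^{-\Theta(1)}$.

3. *A reversal of the hierarchy* (Proposition 2). On some populations, random single-agent transitions succeed with probability $1-o(1)$. From the same start, letting random pairs of coalitions make their largest compromise fails with probability bounded away from zero.

| Support $m$ of the sponsored proposals | Sponsors that suffice | Sponsors that may be needed |
|---|---|---|
| arbitrary | $\exp(O(\log^2(1/\varepsilon)))$ (Th. 1) | $\exp(\Omega(\log^2(1/\varepsilon)))$ (Th. 2) |
| at least $n/2$ | $\varepsilon^{-O(1)}$ (Th. 1) | $\varepsilon^{-\Omega(1)}$ (Pr. 1) |

*Table 1. Sponsors required to reach a coalition of size $m-\varepsilon n$ from singletons with probability $1-\varepsilon$. No entry depends on $n$ or on the space.*

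Some assumptions of this kind are unavoidable. Single-agent transitions create no proposals, so a good proposal needs sponsors. Unsuccessful terminal structures exist, so the start cannot be arbitrary. Our result therefore does not subsume the Euclidean compromise theorem of Elkind et al., which is exact and allows any start. It shows that the geometry of the space is not an obstacle to selecting among sponsored proposals.

**Structure of the paper.** Section 2 reviews earlier work, and Section 3 defines the process. Section 4 proves the main theorem, with two technical proofs deferred to Appendix A. Section 5 gives the lower bounds, Section 6 treats compromises, and Section 7 lists open questions.

## 2 Related Work

**Deliberative coalition formation.** The model, the transitions and the notion of success are due to Elkind et al. (2021), and two of our examples are replicated versions of theirs. Elkind, Ghosh and Goldberg (2022) show that compromises can be NP-hard to find and that a sequence of them can have length $2^{\Omega(\sqrt n)}$. They also show that the $d$-hypercube may require compromises among $2^{\Omega(d)}$ coalitions. Briman, Shapiro and Talmon (2025) start from singletons and use a randomized mediator to suggest compromises. They study the probabilistic process by simulation and leave its analysis open. We know of no earlier guarantee for random single-agent transitions in this model.

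**Random processes in social choice.** Goel and Lee (2016) and Fain et al. (2017) analyze bargaining in small random groups. They measure an outcome by its total distance to the agents, and their strongest guarantees concern median graphs. Brandl and Brandt (2024) give an urn process that approximates maximal lotteries.

**Social learning and aggregation.** The idea that a higher growth rate eventually outweighs early luck is familiar from fitness models of networks (Bianconi and Barabási, 2001). Maldonado et al. (2018) study when popularity signals let quality prevail in a market. Closest in spirit to our work, Celis, Krafft and Vishnoi (2017) show that an imitation process over $N$ options has regret $O(\delta)$ in populations of size $N^{\Omega(1/\delta^2)}$. Their agents explore, which keeps all options alive. Here every agent may bring her own option, and an abandoned proposal is lost for good.

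If everybody approves everything, our process is an exchange from poor to rich, of the kind studied through rate equations by Ispolatov, Krapivsky and Redner (1998) and Leyvraz and Redner (2002). We need estimates for finite populations that hold for every approval relation.

## 3 Formal Model

A *deliberation space* $(X,V,r,\rho)$ consists of a set of proposals $X$, a set $V$ of $n$ agents, a status quo $r\in X$, and a metric $\rho$ on a space in which agents and proposals are located. The *approvers* of $p\in X$ are
$$V^p=\{v\in V:\rho(v,p)<\rho(v,r)\}.$$
In particular, $V^r=\emptyset$. Let $m^*=\max_p|V^p|$. A *coalition structure* partitions $V$ into coalitions, each supporting a proposal. A coalition that supports $p\ne r$ must be contained in $V^p$. The structure is *successful* if some such coalition has $m^*$ members.

**Remark 1.** Every finite approval relation comes from a metric: put distance 1 between an agent and each proposal she approves, and distance 2 between all other distinct points. We therefore describe examples by their approvals. A proposal is *private* if only one agent approves it.

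**Definition 1 (Singleton Start).** In a *singleton start*, each agent $i$ forms a coalition $C_i=\{i\}$ with a proposal $p_i$. Either she approves $p_i$, and then she *sponsors* it, or $p_i=r$. The coalition keeps the *label* $i$ and the proposal $p_i$ as its membership changes.

Elkind et al. allow $p_i=r$ only for agents who approve nothing. Our positive results also cover agents who have not yet thought of a proposal. Our negative results do not use this freedom.

**Definition 2 (Random Single-Agent Deliberation).** A move $(v,i)$ is *available* if $v\in V^{p_i}\setminus C_i$ and $C_i$ is at least as large as the coalition of $v$. The move transfers $v$ to $C_i$. A *random single-agent deliberation* begins at a singleton start and performs a uniformly random available move until none is left.

Each move increases $\sum_i|C_i|^2$, so there are at most $n^2$ moves (Elkind et al., 2021). An empty coalition stays empty, and the maximum coalition size never decreases. In the terminal structure, a largest coalition contains all approvers of its proposal.

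**Example 1.** On the real line, let $r=0$ and $X=\{-1,0,1,5\}$. Place 30% of the agents at $1$, 40% at $5$ and 30% at $-1$, and let each sponsor her own location. Proposal $1$ has 70% support. If the agents at each location gather first, the deliberation stops without success, as in the example of Elkind et al. By Theorem 1 below, the random deliberation succeeds with probability tending to one.

### 3.1 Invitations

It is convenient to work in continuous time. Fix $\mu>0$. Give each pair $(v,i)$ with $v\in V^{p_i}$ an independent Poisson clock of rate $1/\mu$. When it rings, $i$ *invites* $v$, and the move $(v,i)$ is made if it is available. The resulting sequence of moves is distributed as in Definition 2.

Label $i$ sends invitations at rate $a_i=|V^{p_i}|/\mu$, even when it is empty. Write $S_i(t)$ for its size at time $t$. We use two observations.

- **(F1)** Over any time interval, the total size of a set of labels grows by at most the number of distinct agents that they invite.
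- **(F2)** Coalition $i$ loses members at rate at most $\frac1\mu S_i\,|\{j:S_j\ge S_i\}|\le\frac1\mu\sum_{j:S_j\ge S_i}S_j$.

We also use the multivariate form of Watanabe's theorem (Brémaud, 1981, Ch. II): counting processes that have deterministic intensities with respect to a common filtration, and have no common jumps, are independent Poisson processes. An intensity can be lowered to a prescribed value by *thinning*, that is, by keeping each jump with the appropriate probability. It can be raised by adding jumps at the missing rate. All logarithms are natural.

## 4 Random Single-Agent Transitions

A coalition with few larger rivals initially grows at speed close to $a_i$, so its size measures the support of its proposal. The difficulty is that $k$ good labels face $n-k$ others, and many of those get ahead by luck. We construct a curve above which there are few agents. We then show that a good label stays above this curve, and that the lead cannot later drift to a much worse proposal.

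### 4.1 Parameters

Fix $0<\delta\le\alpha\le1/2$ and a singleton start in which at least $k\ge1$ agents sponsor proposals with at least $m\ge\alpha n$ approvers. Put
$$B=\log\tfrac1\alpha\,\log\tfrac1\delta,\qquad \eta=\tfrac{\delta}{20},\qquad L=\tfrac2\alpha,\qquad K=\lceil\sqrt n\rceil,$$
$$T=200\eta^{-2}\log n,\qquad Z=\kappa_0\sqrt{\log L}.$$
The absolute constant $\kappa_0\ge4$ is chosen in Lemma 2. In Lemmas 1–5 we assume
$$\log n\ge\kappa^*B, \tag{1}$$
where the absolute constant $\kappa^*$ is chosen after all other constants in these lemmas. Thus $n$ is as large as we wish, and
$$L,\ T,\ e^{Z^2}\le n^{1/100}. \tag{2}$$
In these lemmas, *with high probability* means with probability $1-O(n^{-0.9})$.

Order the labels so that $|V^{p_1}|\ge|V^{p_2}|\ge\cdots$. Call the first $K$ labels *special* and the others *ordinary*. Set
$$\mu=\max\{|V^{p_K}|,\ (1-\eta)m\}.$$
Then $n/L\le\mu\le n$. Every label has $a_i\le L$, and every ordinary label has $a_i\le1$. We define a set of *contenders* and a number $g$ as follows.

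- If $\mu=|V^{p_K}|$, all $K$ special labels are contenders, and $g=0$.
- Otherwise $k<K$, the first $k$ labels are contenders, and $g=\eta$.

In both cases, every contender is special and has $a_i\ge1+g$.

### 4.2 Few Agents Are Far Ahead

If the ordinary labels grew independently, a constant fraction of them could have size at least $t$ at time $t$. The first lemma shows that the true fraction is $O(t^{-3/2})$. The reason is that many large coalitions must invite the same agents, and each agent can join only one of them. The proof is in Appendix A.

**Lemma 1.** *For $j\ge2$, let $\lambda_j=2^{-j}$, $t_j=4^j-16$ and*
$$\Phi_j=\sum_{i\text{ ordinary}}e^{\lambda_j(S_i(t_j)-t_j)}.$$
*There is an absolute constant $\kappa_1$, independent of $\kappa_0$, such that with high probability $\Phi_j\le\kappa_1n\lambda_j^3$ whenever $t_j\le T$.*

Define
$$u(t)=t+Z^2,\qquad b(t)=t+Z\sqrt{u(t)},\qquad t_*=\frac1{100L}.$$
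At a time $t<t_*$, call an agent *engaged* if her coalition is special or has size at least 2. At a time $t\ge t_*$, call her engaged if her coalition is special or has size at least $b(t)$. Let $W(t)$ be the number of engaged agents.

**Lemma 2.** *With high probability, at most $4nT$ invitations are sent by time $T$, and*
$$W(t)\le\frac\mu2\quad(t<t_*),\qquad W(t)\le\frac{\mu}{2\sqrt{u(t)}}\quad(t_*\le t\le T). \tag{3}$$

*Proof.* The total rate of invitations is at most $n+KL\le2n$, and that of the special labels is at most $KL$. By Poisson tail bounds, with high probability at most $4nT$ invitations are sent by time $T$, at most $4nt_*\le\mu/25$ are sent by time $t_*$, and the special labels send at most $2KLT$ by time $T$.

Hence, up to time $T$, the special coalitions hold at most $3KLT\le\mu/(4\sqrt{u(T)})$ agents, by (2). Before $t_*$, coalitions of size at least 2 hold at most $2\mu/25$ agents. This proves the first bound in (3).

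All remaining sums are over ordinary labels. Fix $j$ with $t_j\le T$ and write $\lambda=\lambda_j$. Let $N_i(t)$ count the invitations of $i$ in $(t_j,t]$. For $t_j\le t\le Z^2/(4\lambda^2)$, put
$$Q(t)=\sum_i\exp\Big(\lambda\big(S_i(t_j)-t_j+N_i(t)\big)-a_i(e^\lambda-1)(t-t_j)\Big).$$
Given the history at $t_j$, this is a sum of independent martingales, and $Q(t_j)=\Phi_j$.

The variable $S_i(t_j)-1$ is at most a Poisson variable of mean at most $t_j\le\lambda^{-2}$. Using $e^y-1-y\le y^2$ for $0\le y\le1$, we see that each term has second moment
$$\mathbb E\big[e^{2\lambda(S_i(t_j)-t_j)}\big]\,e^{a_i(e^\lambda-1)^2(t-t_j)}\le e^{5+Z^2}.$$
By Doob's inequality, $Q$ exceeds $\Phi_j+n\lambda^3$ somewhere on its interval with probability $O(e^{Z^2}\lambda^{-6}/n)=O(n^{-0.96})$. There are $O(\log n)$ values of $j$. By Lemma 1, with high probability we therefore have, for all these $j$ and $t$,
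$$\sum_ie^{\lambda(S_i(t)-t)}\le Q(t)e^{\lambda^2t}\le(\kappa_1+1)\,n\lambda^3e^{\lambda^2t}. \tag{4}$$

Now take $t\le T$, and write $u=u(t)$ and $b=b(t)$. Choose $\lambda=2^{-j}$ with $Z/4\le\lambda\sqrt u<Z/2$. Then $j\ge2$ and $t_j\le16t/Z^2\le t\le Z^2/(4\lambda^2)$, so (4) applies.

Since $b\le2u$ and $1/\lambda\le u$, every $S\ge b$ satisfies $S\le3u\,e^{\lambda(S-b)}$. Thus the ordinary coalitions of size at least $b$ hold at most
$$3u(\kappa_1+1)n\lambda^3e^{\lambda^2u-\lambda Z\sqrt u}\le(\kappa_1+1)Z^3e^{-Z^2/8}\frac n{\sqrt u}$$
agents. Choose $\kappa_0$ so that $(\kappa_1+1)Z^3e^{-Z^2/8}\le1/(4L)$ for all $L\ge4$. The bound is then at most $\mu/(4\sqrt u)$. Adding the special coalitions gives (3). ∎

### 4.3 A Contender Stays Ahead

For $t<t_*$, let $\beta(t)=1/2$ and $\gamma(t)=L$. For $t\ge t_*$, let
$$\gamma(t)=\frac1{2\sqrt{u(t)}},\qquad\beta(t)=1+g-\gamma(t).$$
Let $Y=1+Y^+-Y^-$, where $Y^+$ and $Y^-$ are independent Poisson processes with intensities $\beta$ and $\gamma$. Say that $Y$ *survives* if $Y\ge1$ on $[0,t_*)$ and $Y\ge b$ on $[t_*,T]$. The following estimate is also proved in Appendix A.

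**Lemma 3.** *If $g=0$, then $Y$ survives with probability at least $n^{-1/4}$. If $g=\eta$, it survives with probability at least $e^{-\kappa_2B}$, where $\kappa_2$ is an absolute constant.*

**Lemma 4.** *With probability at least $1-\exp(-ke^{-\kappa_2B})-O(n^{-0.9})$, some coalition has size at least $T$ at time $T$.*

*Proof.* For each contender $i$ we construct a process $Y_i=1+Y_i^+-Y_i^-$. Call $i$ *tracked* until time $T$, until (3) first fails, or until $Y_i$ first violates the survival condition, whichever comes first. We maintain $S_i\ge Y_i$ while $i$ is tracked.

A tracked coalition is at least as large as the coalition of any agent who is not engaged. It therefore recruits such agents at rate at least $a_i-W/\mu\ge\beta$. We obtain $Y_i^+$ by thinning these recruitments to intensity $\beta$.

By (F2), the coalition loses members at rate at most $n/\mu\le L$ before $t_*$. After $t_*$, all members of weakly larger coalitions are engaged, so the rate is at most $W/\mu\le\gamma$. We let $Y_i^-$ count all its losses, and add jumps to bring the intensity up to $\gamma$. This preserves $S_i\ge Y_i$. When tracking ends, both processes continue with fresh Poisson clocks.

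An agent who is not engaged does not belong to a contender. Hence no move causes two of the constructed counting processes to jump. By Watanabe's theorem, the $Y_i$ are independent copies of $Y$.

If (3) holds and some $Y_i$ survives, then $S_i(T)\ge b(T)\ge T$. By Lemma 3, the probability that none survives is at most $\exp(-Kn^{-1/4})$ when $g=0$, and at most $\exp(-ke^{-\kappa_2B})$ when $g=\eta$. Lemma 2 completes the proof. ∎

### 4.4 The Lead Stays with Good Proposals

The lead may still change hands many times. However, each new leader must have had enough approvers to reach its size, and so the maximum size keeps growing at almost the same speed.

**Lemma 5.** *With high probability, the following implication holds. If some coalition has size at least $T$ at time $T$, then at all times $t\ge T$ every largest coalition supports a proposal with at least $(1-19\eta)\mu$ approvers.*

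*Proof.* Measure time by $x=\mu(1-e^{-t/\mu})$. Each clock has rung by time $x$ with probability $x/\mu$, and its intensity is now $1/(\mu-x)$. Let $x_0\in[T/2,T]$ correspond to $t=T$, and let $x_1=(1-\eta)\mu$. On $[x_0,x_1]$, put
$$\Delta(x)=10\sqrt{x\log n},\qquad\theta(x)=\eta\,(x_0/x)^{1/4}.$$
The choice of $T$ gives $\Delta\le\theta x$, and (2) gives $\Delta\le\theta(\mu-x)$.

The number of distinct agents invited by $i$ up to time $x$ is binomial with mean $a_ix$. Apply Chernoff's bound at integer times, and use monotonicity between them. With high probability,
$$S_i\le\max\{a_i,\tfrac12\}\,(x+\Delta(x))\qquad\text{for all }i\text{ and all }x\in[x_0,x_1]. \tag{5}$$

Let $M(x)$ be the maximum coalition size, and define
$$y(x)=x\big(1-18\eta+16\theta(x)\big).$$
Suppose that at time $x$ we have $M\ge y$ and the inequalities in (5) hold. Let $i$ be a largest coalition. Since $\eta\le1/40$, we have $(y/x)/(1+\theta)>1/2$. Hence (5) gives
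$$a_i\ge\frac{y/x}{1+\theta}\ge1-19\eta. \tag{6}$$
Every approver outside $C_i$ accepts its invitation. So $M$ increases with intensity at least
$$\frac{a_i\mu-M}{\mu-x}\ge a_i(1-\theta)\ge\frac yx-2\theta=y'+2\theta.$$

By thinning, we obtain a Poisson process $\Pi$ on $[x_0,x_1]$, of intensity $y'+2\theta\le1$, such that $M(x)\ge M(x_0)+\Pi(x)$ up to the first failure of (5) or of $M\ge y$. After that time, $\Pi$ continues with a fresh clock. Its mean is
$$y(x)-y(x_0)+\tfrac83\big(x\theta(x)-\eta x_0\big).$$
With high probability, $\Pi(x)$ is at least this mean minus $\Delta(x)$ for all $x\in[x_0,x_1]$.

Assume this event and (5), and suppose that $M(x_0)\ge T$. Then $M(x_0)\ge x_0=y(x_0)+2\eta x_0$. Since $\Delta\le x\theta$ and $x\theta(x)\ge\eta x_0$, we get
$$M(x)\ge y(x)+\eta x_0$$
up to the first failure of $M\ge y$. As $M$ is non-decreasing and $y$ is continuous, no such failure occurs.

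Thus (6) holds throughout $[x_0,x_1]$. After $x_1$, every largest coalition has at least $y(x_1)\ge(1-19\eta)\mu$ members, and all of them approve its proposal. ∎

We can now state and prove the main result.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Let $0<\delta\le\alpha\le1/2$ and $\pi=\delta^{\kappa\log(1/\alpha)}$. Consider any deliberation space with $n$ agents, and any singleton start in which at least $k\ge1$ agents sponsor proposals with at least $m\ge\alpha n$ approvers each. With probability at least $1-e^{-\pi k}-n^{-1/2}$, the random single-agent deliberation satisfies both of the following.*

*(a) Its terminal structure has a coalition of size at least $(1-\delta)m$ that contains all approvers of its proposal.*

*(b) In every structure reached after more than $\kappa\delta^{-2}n\log n$ transitions, every largest coalition supports a proposal with at least $(1-\delta)m$ approvers.*

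*Proof.* Note that $\pi=e^{-\kappa B}$. Take $\kappa\ge\max\{2\kappa^*,\kappa_2\}$ large enough that $4T\le\kappa\delta^{-2}\log n$.

If (1) fails, then $\pi k\le1/n$, and the claimed probability is at most zero.

If (1) holds, combine Lemmas 2, 4 and 5. Their error terms add up to at most $e^{-\pi k}+n^{-1/2}$. We have $(1-19\eta)\mu\ge(1-\delta)m$, and at most $4nT$ transitions occur by time $T$. This gives (b). The terminal structure is the state at all sufficiently large times, and its largest coalitions contain all their approvers. This gives (a). ∎

**Remark 2.** A platform can run the process by repeatedly showing a uniformly random non-empty coalition to a uniformly random agent. Attach clocks to all $n^2$ pairs. Under (1), with high probability at most $2nLT$ of them ring by time $T$. So the stage described in (b) is reached after the average agent has looked at $O(\alpha^{-1}\delta^{-2}\log n)$ proposals, although up to $n$ different proposals were submitted.

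In two natural settings the sponsors arise without further assumptions. The first gives exact success in every fixed finite space, such as a hypercube, when the winning margin is not too small.

**Corollary 1.** *Fix a finite set $X$. Suppose that every agent approves some proposal and independently sponsors a uniformly random approved one. Suppose also that every proposal has either $m^*$ approvers or fewer than $m^*-n^{1-c}$, where $c=1/(2\kappa\log|X|)$. Then the random single-agent deliberation is successful with probability $1-O(n^{-1/2})$, where the implied constant depends on $|X|$.*

*Proof.* We have $m^*\ge n/|X|$. So a most-approved proposal has at least $n/(2|X|^2)$ sponsors, except with exponentially small probability. For large $n$, apply Theorem 1 with $m=m^*$, $\alpha=1/|X|$ and $\delta=n^{-c}$. Then $\pi=n^{-1/2}$. ∎

**Corollary 2.** *Let $\nu$ be a Borel probability measure on $(X,\rho)$ that gives positive mass to every open ball. Put $s^*=\sup_p\nu\{v:\rho(v,p)<\rho(v,r)\}$. Draw the agents' locations independently from $\nu$, and let each agent start alone with her own location as her proposal. For every $\varepsilon>0$, with probability tending to one, the random single-agent deliberation ends with a coalition of size at least $(s^*-2\varepsilon)n$.*

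*Proof.* We may assume $s^*>2\varepsilon$. Choose $p$ and $\zeta>0$ such that $\{v:\rho(v,p)+\zeta<\rho(v,r)\}$ has mass greater than $s^*-\varepsilon$. With probability tending to one, at least $(s^*-\varepsilon)n$ agents lie in this set, and linearly many agents lie within $\zeta$ of $p$. Each agent of the first kind approves the proposal of each agent of the second kind. Apply Theorem 1 with $\alpha=\delta=\varepsilon$. ∎

## 5 How Many Sponsors Are Needed?

The symbols $T$, $Z$, $t_j$ and $\mu$ are redefined in this section. We first show that even a unanimously approved proposal may need polynomially many sponsors.

**Proposition 1.** *For all small $\delta>0$ and all sufficiently large $n$, there are a space and a singleton start with the following properties. A proposal $p$ is approved by everybody and has $\lfloor\delta^{-1/3}\rfloor$ sponsors. Every other proposal has at most $(1-\delta)n$ approvers. The probability that some coalition supporting $p$ ends non-empty is $O(\delta^{1/6}\log(1/\delta))$.*

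*Proof.* Let $\lceil\delta n\rceil$ *outsiders* each approve $p$ and a private proposal, which they sponsor. The other $n'$ agents approve $p$ and $q$. Of these, $\lfloor\delta^{-1/3}\rfloor$ sponsor $p$ and the rest sponsor $q$.

Take $\mu=n$ and $T=\delta^{-1/2}$. A label supporting $p$ invites an outsider by time $T$ with probability $O(\delta^{1/6})$. So we may delete the outsiders, and the remaining $n'$ labels are then exchangeable.

Let $R=\lceil n(\log T)/T\rceil$, and let $D$ be the number of agents outside the $R$ largest coalitions. No move increases $D$. It decreases whenever one of those $R$ coalitions invites one of those $D$ agents, which happens at rate $DR/n$. Hence $\mathbb E D(T)\le n'/T$.

At most $R+D(T)$ labels are non-empty at time $T$. By exchangeability, each is non-empty with probability $O((\log T)/T)$. A union bound over the sponsors of $p$ finishes the proof. ∎

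Without a lower bound on the share of approvers, polynomially many sponsors are not enough. The approvers of the best proposal may be courted by many rivals, each of which can also draw on agents whom nobody else courts. The best proposal then has to be lucky at many successive time scales.

**Theorem 2.** *There is a constant $c>0$ such that, for every small $\varepsilon>0$, there are spaces and singleton starts with arbitrarily large $n$ and the following properties. A proposal $p$ has at least $\exp(c\log^2(1/\varepsilon))$ sponsors, and $|V^p|>|V^q|+\varepsilon n$ for all $q\ne p$. With probability at least $1-\varepsilon$, every coalition supporting $p$ ends empty.*

*Proof.* Let $J$ be the largest integer for which $T=16^J$ satisfies $T^{-10}\ge\varepsilon$. Put $Z=\sqrt{\log T}$ and $k=\lfloor e^{Z^4/800}\rfloor$. For $J\le j\le2J$, put
$$t_j=4^j,\qquad b_j=\lceil t_j+Z2^j\rceil\le2T.$$
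Let $\mu$ be any sufficiently large multiple of $T^3$.

The approvers of $p$ form $T+3$ *classes* of size $\mu/T$. Each class has $T^7$ *rival* proposals. A rival is approved by its class and by its own *bloc* of $\mu+\mu/T^3$ further agents, of whom $\mu/T^3$ sponsor it. Exactly $k$ class members sponsor $p$. All remaining agents sponsor private proposals. Then $n\le T^9\mu$, and $p$ leads every other proposal by more than $\mu/T\ge\varepsilon n$ approvers.

*Many rival coalitions are large.* Call a label $i$ that supports a rival *$j$-strong* if both of the following hold:

- its sponsor is invited by no other label up to time $T$;
- at least $b_j$ of the $\mu$ bloc members with private proposals are invited by $i$ by time $t_j-1$, and by no other rival label up to time $T$.

A $j$-strong coalition has size at least $b_j$ throughout $[t_j-1,t_j]$.

The two conditions are independent, and the first has probability at least $e^{-1/T^2}$. The count in the second is binomial with $\mu$ trials and mean
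$$\mu\big(1-e^{-(t_j-1)/\mu}\big)\,e^{-(\mu/T^3-1)T/\mu}\in[t_j-2,t_j].$$
Slud's (1977) inequality says that, for success probability at most $1/4$, a binomial upper tail at an integer between the mean and the number of trials is at least the normal tail with the same mean and variance. Here $b_j$ lies $(1+o(1))Z$ standard deviations above the mean, so the second condition has probability at least $T^{-1/2-o(1)}$. Thus a rival label is $j$-strong with probability at least $1/T$.

Being $j$-strong depends only on invitations to the label's bloc. So the fractions of $j$-strong labels in different blocs are independent variables in $[0,1]$. By Chernoff's bound, except with probability $(T+3)(J+1)e^{-T^6/8}$, each class approves the proposals of at least $\mu T^3/2$ labels that are $j$-strong, for every $j$. Condition on all invitations to bloc members, and assume this event.

*A coalition for $p$ that falls behind disappears.* Fix a label $i$ supporting $p$. Let $N(t)$ count its invitations, and condition on these as well. Suppose that $N(t_j)<b_j$ for some $j$.

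Then only a fixed set of at most $b_j$ agents can belong to $C_i$ up to time $t_j$. Moreover, $[t_j-1,t_j]$ contains an open interval of length $1/(2T)$ without invitations from $i$. Each of these agents is invited by $j$-strong labels at rate at least $T^3/2$, through clocks on which we have not conditioned. If she is in $C_i$, she accepts. So $C_i$ is empty at the end of the interval, except with probability $2Te^{-T^2/4}$.

*Staying ahead is unlikely.* Put $\tilde N(t)=N(t)-(1+3/T)t$. If $N(t_j)\ge b_j$ for all $j$, then $\tilde N(t_j)\ge Z2^{j-1}$ for all $j$. With $w_j=Z2^{-j}/32$, this implies
$$\Sigma:=\sum_{j=J}^{2J}w_j\tilde N(t_j)\ge\frac{(J+1)Z^2}{64}.$$
Cut $[0,T]$ at the times $t_j$. The increment of $\tilde N$ over the piece ending at $t_j$ has weight at most $2w_j\le1$ in $\Sigma$. These increments are independent centered Poisson variables, so
$$\log\mathbb Ee^\Sigma\le\sum_j2t_j(2w_j)^2=\frac{(J+1)Z^2}{128}.$$
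Since $J=Z^2/\log16$, Markov's inequality bounds the probability of staying ahead by $e^{-Z^4/400}$.

Altogether, some coalition for $p$ remains non-empty with probability at most
$$k\big(e^{-Z^4/400}+2Te^{-T^2/4}\big)+(T+3)(J+1)e^{-T^6/8}.$$
For large $T$ this is less than $(16T)^{-10}<\varepsilon$. Finally, $\log k=\Theta(\log^2(1/\varepsilon))$. ∎

Let $k(\varepsilon)$ be the least $k$ with the following property. In every space and every singleton start, and for every $m$, if at least $k$ agents sponsor proposals with at least $m$ approvers, then a coalition of size at least $m-\varepsilon n$ forms with probability at least $1-\varepsilon$.

**Corollary 3.** *As $\varepsilon\to0$, we have $k(\varepsilon)=\exp(\Theta(\log^2(1/\varepsilon)))$. If only $m\ge n/2$ is considered, the corresponding number is $\varepsilon^{-\Theta(1)}$.*

*Proof.* The case $m\le\varepsilon n$ is trivial. Otherwise apply Theorem 1 with $\delta=\varepsilon$, and with $\alpha=\varepsilon$ or $\alpha=1/2$ respectively. Since $n\ge k$, it suffices that $k\ge\max\{\pi^{-1}\log(2/\varepsilon),\,4/\varepsilon^2\}$. The lower bounds follow from Theorem 2 and from Proposition 1 with $\delta=2\varepsilon$. ∎

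## 6 Beyond Single-Agent Transitions?

In a *compromise* between coalitions $C$ and $C'$, all their members who approve some proposal form a new coalition around it. The new coalition must be larger than both $C$ and $C'$, and the other members stay behind.

In a *random compromise deliberation*, each step selects a uniformly random pair of coalitions that admits a compromise. The pair makes a compromise with the largest possible new coalition, and ties are broken uniformly. These transitions are more powerful than single-agent moves, but the process can do worse. Our example replicates the five-agent hypercube example of Elkind et al. (2021), keeping three proposals besides $r$.

**Proposition 2.** *Let $X=\{r,p,q_1,q_2\}$. Suppose that the agents form five groups of size $n/5$, with approval sets*
$$\{q_1\},\quad\{q_1,p\},\quad\{p\},\quad\{q_2,p\},\quad\{q_2\}.$$
*Consider any singleton start in which every agent sponsors a proposal. The random single-agent deliberation is successful with probability $1-O(n^{-1/2})$. For $n\ge200$, the random compromise deliberation is unsuccessful with probability at least an absolute positive constant.*

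*Proof.* Proposal $p$ has $3n/5$ approvers and at least $n/5$ sponsors, while $q_1$ and $q_2$ have $2n/5$ approvers each. Theorem 1 with $\alpha=1/2$ and $\delta=1/4$ gives the first claim.

For the second, let each pair of non-empty coalitions meet at rate 1 and compromise if it can. A meeting of $C$ and $C'$ increases the sum of squared sizes by at most $2|C||C'|$. So this sum has expectation at most $n+n^2t$ at time $t$. By Markov's inequality, at time $1/200$ all coalitions are smaller than $n/5$ with probability at least $3/4$.

Let $N_0,N_1,N_2$ count the non-empty coalitions supporting $p,q_1,q_2$, and put $H=2N_0+3N_1+3N_2$. Meetings affect $H$ as follows.

- Two coalitions with the same proposal merge. This lowers $H$ by at least 1 if the proposal is $p$, and by at least 3 otherwise.
- A coalition for $p$ and one for $q_i$ can only compromise on $p$ or $q_i$. This does not raise $H$.
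- A coalition for $q_1$ and one for $q_2$ can only compromise on $p$. This raises $H$ by at most 2.

Hence the drift of $H$ is at most
$$-\binom{N_0}2-3\binom{N_1}2-3\binom{N_2}2+2N_1N_2\le\frac H2-\frac{N_0^2+N_1^2+N_2^2}2\le\frac H2-\frac{H^2}{44}.$$
By Jensen's inequality, $h=\mathbb EH$ satisfies $h'\le h/2-h^2/44$, and so $h(t)\le22+44/t$. Thus, with probability at least $1/2$, at time $1/200$ there are at most $K_0$ coalitions, all smaller than $n/5$. Here $K_0$ is an absolute constant.

From such a state, consider the following steps. First, all coalitions for $q_1$ merge into one coalition $A$ around $q_1$. Next, $A$ meets each coalition $C$ for $p$ that contains an approver of $q_1$. Together they contain at most $|A|-n/5+|C|<|A|$ approvers of $p$, so they compromise on $q_1$. In the end $A=V^{q_1}$. Do the same for $q_2$, and then merge the remaining coalitions.

These are at most $3K_0$ steps, each of probability at least $1/(3K_0^2)$. They lead to coalitions of sizes $2n/5$, $2n/5$ and $n/5$. The first two already contain all approvers of $q_1$ and $q_2$, and any two of the three contain only $2n/5$ approvers of $p$. So the structure is terminal and unsuccessful. ∎

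## 7 Conclusions and Future Work

From a singleton start, uniformly random single-agent moves nearly match any proposal that has enough sponsors, in every deliberation space. The number of sponsors required does not grow with the population or the space, and we have determined it up to a constant factor in the exponent.

Several questions remain. We made no attempt to optimize the constants, and the best exponent for majority-approved proposals is unknown. We have shown that the bound $\delta^{-O(\log(1/\alpha))}$ has the right form when $\alpha$ is constant and when it is polynomially small in $\delta$, but not in between. Our process shows all coalitions equally often, whereas platforms tend to promote large ones, and it would be useful to know which display rules preserve Theorem 1. Finally, our agents are sincere, and we do not know how many strategic agents the process can tolerate.

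## Appendix A. Proofs for Section 4

**Proof of Lemma 1.** All labels in this proof are ordinary. We have $\Phi_2\le e^{1/4}n$. Fix $j$ with $t_{j+1}\le T$, and write $\lambda=\lambda_j$ and $R=n\lambda^3\ge n^{0.98}$. The interval $(t_j,t_{j+1}]$ has length $3\lambda^{-2}$. Let $N_i$ count the invitations of $i$ in this interval, and put
$$F_i=S_i(t_j)+N_i-t_{j+1},\qquad\Psi=\sum_ie^{\lambda F_i},\qquad\Gamma=e^3\Phi_j+R.$$

*Growth without competition.* Given the history at $t_j$, the terms of $\Psi$ are independent. Since $a_i\le1$, the conditional mean of $\Psi$ is at most $e^3\Phi_j$.

Also, $F_i+t_{j+1}-1$ is at most a Poisson variable of mean at most $t_{j+1}\le4\lambda^{-2}$. So $\mathbb Ee^{2\lambda F_i}\le e^{17}$. By Chebyshev's inequality, $\Psi\le\Gamma$ except with probability $O(n/R^2)=O(n^{-0.96})$.

*Repeated invitations.* Let $P$ be Poisson with mean $\nu$. Fix $0<x\le1/2$, and put $q=e^{x-1}$. Then
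$$f(\nu):=\mathbb E\exp\big(\mathbf 1[P\ge1]-(1-x)P\big)=e^{-\nu}\big(1+e(e^{q\nu}-1)\big).$$
We have $f(0)=1$ and
$$f'(\nu)=e^{-\nu}\big(e-1-(e-e^x)e^{q\nu}\big)\le\max\{0,\,2x-\nu/3\}.$$
Here we used $e^{q\nu}\ge1+q\nu$, $e^x-1\le2x$ and $(e-e^x)q\ge1/3$. Hence $f(\nu)\le1+6x^2$ for every $\nu\ge0$.

For a set $I$ of labels, let $N_I=\sum_{i\in I}N_i$, and let $U_I$ be the number of distinct agents they invite in the interval. Different agents receive independent Poisson numbers of invitations. So, whatever the approval relation,
$$\mathbb E\exp\big(U_I-(1-x)N_I\big)\le e^{6nx^2}.$$
Put $x_s=\min\{s/(6n\lambda^2),\,1/2\}$. By Markov's inequality and a union bound, except with probability $1/n$, every set $I$ of any size $s\ge1$ satisfies
$$N_I-U_I\ge x_sN_I-6nx_s^2-s\log(en/s)-2\log n. \tag{7}$$

*The recursion.* Assume (7) and $\Psi\le\Gamma$. Let $z_s$ be the $s$-th largest of the numbers $S_i(t_{j+1})-t_{j+1}$, and let $I$ consist of the $s$ largest coalitions at time $t_{j+1}$. By (F1) and Jensen's inequality,
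$$z_s\le\frac1s\sum_{i\in I}F_i-\frac{N_I-U_I}s\le\frac1\lambda\log\frac\Gamma s-\frac{N_I-U_I}s. \tag{8}$$
We claim that
$$\lambda z_s\le\log\frac\Gamma s+3-\min\Big\{\frac s{6R},\,\frac1{2\lambda}\Big\}. \tag{9}$$
The minimum here equals $x_s/\lambda$. There are three cases.

- If $s<R$, then (9) follows from (8), because $N_I\ge U_I$.
- If $N_I<2s\lambda^{-2}$, then $\sum_{i\in I}F_i\le\sum_{i\in I}(S_i(t_j)-t_j)-s\lambda^{-2}$. Jensen's inequality gives $\lambda z_s\le\log(\Phi_j/s)-1/\lambda$, which implies (9).
- Otherwise, use $6nx_s^2\le sx_s\lambda^{-2}$, $n/s\le\lambda^{-3}$ and $2\log n\le s$ in (7). This gives
$$\frac{N_I-U_I}s\ge x_s\lambda^{-2}-2-3\log(1/\lambda).$$
Since $\lambda(2+3\log(1/\lambda))\le3$, inequality (9) follows from (8).

Summing over $s$, and using $e^{-1/(4\lambda)}=O(\lambda^{3/2})$, we obtain
$$\Phi_{j+1}=\sum_se^{\lambda z_s/2}\le e^{3/2}\sqrt\Gamma\sum_{s\le n}\frac{e^{-s/(12R)}+e^{-1/(4\lambda)}}{\sqrt s}=O\big(\sqrt{\Gamma R}\big).$$
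Thus the ratios $w_j=\Phi_j/(n\lambda_j^3)$ satisfy $w_2=O(1)$ and $w_{j+1}=O(\sqrt{w_j+1})$, with absolute constants. They are therefore bounded by an absolute constant. A union bound over the $O(\log n)$ values of $j$ completes the proof. ∎

**Proof of Lemma 3.** Put $u_l=(1+Z^{-2})^l\,u(t_*)$ for $l\ge0$, and let $h=\lceil20Z\sqrt{u_0}\rceil=O(\log L)$. The probability that $Y$ makes exactly $h$ upward jumps and no downward jump before $t_*$ is
$$e^{-(L+1/2)t_*}\frac{(t_*/2)^h}{h!}=\exp(-O(\log^2L)).$$
Assume that this happens. Then $Y(t_*)\ge t_*+20Z\sqrt{u_0}$.

Let *stage $l$* be the time interval on which $u_l\le u(t)\le u_{l+1}$. Its length is $\ell=u_l/Z^2\ge1$. Write $\tilde Y(t)=Y(t)-\int_0^t(\beta-\gamma)$. Call the stage *favorable* if the increment of $\tilde Y$ since the start of the stage never falls below $-10\sqrt\ell$, and is at least $10\sqrt\ell$ at its end.

The first condition has probability at least $0.98$ by Kolmogorov's inequality, since $\beta+\gamma\le2$.

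For the second, the number of upward jumps is Poisson with mean in $[\ell/2,2\ell]$. It exceeds its mean by $12\sqrt\ell$ with probability bounded away from zero, by the central limit theorem for large $\ell$ and by compactness for bounded $\ell$. Independently, by Chebyshev's inequality, the number of downward jumps is at most its mean plus $2\sqrt\ell$ with probability at least $1/2$.

Both conditions are increasing in the upward jumps and decreasing in the downward jumps. The Harris inequality for Poisson processes says that two such events are positively correlated (Last and Penrose, 2017, Theorem 20.4). So each stage is favorable with probability at least an absolute positive constant, independently of the others.

Suppose that stages $0,\dots,l$ are favorable. We have
$$\sqrt{u_i}/Z\ge2Z\big(\sqrt{u_{i+1}}-\sqrt{u_i}\big),\qquad\int_{t_*}^t2\gamma\le2\sqrt{u(t)}.$$
Hence, for $t$ in stage $l$,
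$$Y(t)\ge t+g(t-t_*)+\Big(20Z-\frac{10}Z\Big)\sqrt{u_l}-2\sqrt{u(t)}\ge b(t)+gt. \tag{10}$$
Reaching a time $\tau\ge2$ takes $O(Z^2\log\tau)$ stages. So, including the initial event, (10) holds on $[t_*,\tau]$ with probability at least
$$\exp\big(-O(\log L\cdot\log(L\tau))\big). \tag{11}$$

If $g=0$, take $\tau=T$. Since $\delta\le\alpha$, we have $\log L=O(\sqrt B)$. The exponent in (11) is then $O(B+\sqrt B\log\log n)$ in absolute value. By (1), this is at most $\frac14\log n$ when $\kappa^*$ is large.

If $g=\eta$, let $\tau$ be the first end of a stage with $\tau\ge64Z^2/\eta^2$. Then (11) is $e^{-O(B)}$. For $t\ge\tau$ we have $\beta(t)-\gamma(t)\ge b'(t)+\eta/2$, and so (10) gives
$$Y(t)-b(t)\ge\frac{\eta t}2+\tilde Y(t)-\tilde Y(\tau).$$
Apply Kolmogorov's inequality for each of the ranges $2^i\tau\le t\le2^{i+1}\tau$. The right-hand side is ever negative with probability at most
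$$\sum_{i\ge0}\frac{2\cdot2^{i+1}\tau}{(\eta2^i\tau/2)^2}=\frac{32}{\eta^2\tau}\le\frac12.$$
This event is independent of the history up to $\tau$. So $Y$ survives with probability $e^{-O(B)}$. ∎
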